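# Error Correction across Propensity Scores: Inference for the Importance of Discrete Variables beyond Double Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

A targeted analysis of $J$ input variables fits one regression and $J$ propensity scores, and estimates each variable importance from the regression and that variable's own propensity score. The bias is a product of two errors, and with these two fits alone it cannot in general be improved. We show that the other $J-1$ propensity scores can correct it. Assuming positivity, we prove three results.

1. Let the inputs be binary and the outcome bounded, with an arbitrary regression. Suppose the propensity working models have total dimension $d$, and an unknown set of at most $m$ of them is misspecified. Then all importances can be estimated with error of order $\sqrt{\log J/n}+\{2^m\log n+(d+m)\log(nJ)\}/n$. For a small positivity constant and moderate $d$ and $\log J$, the resulting limits of $\frac12\log_2n$ wrong models for root-$n$ inference and $\log_2n$ for consistency are sharp in the worst case.
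2. For discrete inputs and fits that meet a weighted error budget, we bound the minimax risk through the eigenvalues of a matrix built from the fits. For compatible fits we prove a lower bound of the same form, with a larger eigenvalue index.
3. For polynomially many binary inputs, a bounded outcome, and fits satisfying a Dobrushin condition, we give an explicit entropy formula for the risk. One estimator attains it for every pattern of errors. For compatible fits it is optimal up to constants, one of which multiplies $\log n$ inside the formula.

## 1 Introduction

A study with many inputs and one outcome is commonly reported as a table giving an estimate, a standard error and a p-value for each input. Van der Laan (2005) proposed to fill in each row by solving a separate semiparametric problem. The input in question acts as a treatment, the other inputs act as confounders, and the estimator is double robust. A row is thus protected if either the regression or that row's propensity score is fitted well.

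The regression is often too complex to learn, which is the reason for targeting in the first place. Each row then rests on a single propensity model, and in a long table some of these models will be wrong. However, all the propensity scores in the table are conditional distributions of one joint distribution, so the list contains redundancy. In this article we determine how much protection that redundancy provides.

To formalize the problem, let $O_1,\dots,O_n$ be independent copies of $O=(X,Y)\sim P$. The input $X=(X_1,\dots,X_J)$, $J\ge2$, takes values in a finite product set $\mathcal X$ and has probability mass function $p$. Let $\theta(x)=E(Y\mid X=x)$, and let $\Pi_k(\cdot\mid x_{-k})$ be the conditional distribution of $X_k$ given the other inputs. Fix a binary input $A=X_j$, and write $W=X_{-j}$ and $\pi(w)=\Pi_j(1\mid w)$. The marginal variable importance is
$$\psi_j=E\{\theta(1,W)-\theta(0,W)\}.$$
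We always assume *positivity*: $\delta\le\pi(W)\le1-\delta$ almost surely, for a known $\delta\in(0,1/4]$.

Let $\hat\theta$, with $|\hat\theta|\le1$, and $\hat\Pi_1,\dots,\hat\Pi_J$ be fits. We treat them as fixed, as is appropriate when they come from an independent sample. With $\|\cdot\|_P$ denoting the $L^2(P)$ norm, their errors are
$$e_0=\|\hat\theta-\theta\|_P,\qquad e_k^2=E\Big[1-\Big(\sum_a\sqrt{\Pi_k(a\mid X_{-k})\hat\Pi_k(a\mid X_{-k})}\Big)^2\Big].$$
If $X_k$ is binary, then $e_k$ is at least the root mean squared error of $\hat\Pi_k(1\mid\cdot)$. If the fit also lies in $[\delta,1-\delta]$, then $e_k$ is at most $\delta^{-1/2}$ times that error. We call the fits *compatible* if they are the conditional distributions of one distribution $Q$ with full support. None of our upper bounds requires compatibility.

For a model $\mathcal M$, let $R_n(\mathcal M)=\inf_{\psi_n}\sup_{P\in\mathcal M}E_P|\psi_n-\psi_j|$. Positive constants $c,C$ may change from line to line. They depend only on $\delta$, and in Section 6 also on the constants $\alpha,\kappa$ introduced there. We write $a\lesssim b$ for $a\le Cb$, and we take $n$ sufficiently large in terms of these constants.

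### 1.1 An example of recovering a propensity score from the others.

Let the inputs be binary and let $p>0$. Writing the conditional log odds ratio between $A$ and $X_k$ in two ways gives
$$\operatorname{logit}\pi(w_k{=}1,w_{-k})-\operatorname{logit}\pi(w_k{=}0,w_{-k})=\operatorname{logit}\Pi_k(1\mid A{=}1,w_{-k})-\operatorname{logit}\Pi_k(1\mid A{=}0,w_{-k}).$$
Hence the other propensity scores determine $\pi$ up to one number. If $m-1$ of them are missing, they determine it up to $2^{m-1}$ numbers, whatever the value of $J$. This observation goes back to Brook (1964) and Besag (1974).

The statistical problem is harder than the identity suggests. We do not know which fits are wrong, the good fits are only approximately right, and they may contradict one another. In addition, substituting a repaired propensity score into the usual estimator leaves a first order error when the regression fit is wrong.

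### 1.2 Summary and organization of article.

Section 2 reviews the separate estimator and earlier work. Section 3 constructs the estimator used for bounded outcomes. Section 4 determines how many misspecified working models can be tolerated, with no restriction on the dependence between inputs beyond positivity. Section 5 treats approximately correct fits through the spectrum of a matrix built from them.

Section 6 evaluates that spectrum for weakly dependent fits of polynomially many binary inputs. The result is that the double robust remainder $e_0e_j$ can be replaced by
$$e_0\min(e_j,\eta),$$
where $\eta$ is the smallest level at which
$$\sum_{k\ne j}h(e_k^2/\eta^2)\le c\log n .$$
Here $h(x)=x\log(e/x)$ for $x\le1$ and $h(x)=1$ for $x>1$. Thus a useless fit costs one unit, an exact fit costs nothing, and the sample pays for a number of units proportional to $\log n$. For compatible fits, a lower bound of the same form holds for every pattern of errors, with a larger constant in front of $\log n$. Sections 7 and 8 give a road map and state the limitations.

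## 2 Nonparametric model: The separate estimator of variable importance.

The estimator of van der Laan (2005) averages the estimating function of Robins et al. (1994),
$$D(O\mid\hat\theta,g)=\hat\theta(1,W)-\hat\theta(0,W)+\Big\{\frac A{g(W)}-\frac{1-A}{1-g(W)}\Big\}\{Y-\hat\theta(X)\},$$
at a fit $g$ of $\pi$. For $\delta\le g\le1-\delta$, its bias satisfies
$$\Big|E\Big[(\pi-g)(W)\Big\{\frac{(\theta-\hat\theta)(1,W)}{g(W)}+\frac{(\theta-\hat\theta)(0,W)}{1-g(W)}\Big\}\Big]\Big|\lesssim e_0\|g-\pi\|_P.\tag{1}$$

On rich covariate spaces, some information about the nuisance functions is necessary (Robins and Ritov (1997)). The product in (1) is optimal when only the errors of these two fits are known (Balakrishnan et al. (2023), Jin and Syrgkanis (2024)). Known improvements use several models for the same nuisance function (Han and Wang (2013)), smoothness (Bonvini et al. (2024)), or the function classes behind the fits (Gu et al. (2026), Gu (2026), Hu and Simchi-Levi (2026)). We instead use fits made for other parameters.

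The closest work on the probabilistic side concerns learning a joint distribution from its conditionals. Caputo et al. (2015) and Koehler et al. (2023) bound the joint error by the sum of the conditional errors under mixing conditions. Koehler et al. (2024) use a sample to deal with a limited number of small eigenvalues of the Gibbs sampler, and our upper bound in Section 5 builds on that idea. What we add is the treatment of incompatible and arbitrarily wrong fits, the eigenvalue count of Section 6, and the upper and lower bounds for variable importance.

We use two standard lower bound devices (Tsybakov (2009), Chapter 2).

**(L1)** Suppose each of two priors gives probability at least $0.8$ to laws in $\mathcal M$ whose $\psi_j$ lies in an associated interval. If the intervals are a distance $\Delta$ apart, and the two mixture laws of the sample are within $0.2$ in total variation, then $R_n(\mathcal M)\ge\Delta/10$.

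**(L2)** Suppose that, for one law of $X$ and one function $|\theta_0|\le1/2$, the model contains the two laws with $Y\in\{-1,1\}$ and regression $\theta_0\pm An^{-1/2}/4$. Then $R_n(\mathcal M)\ge cn^{-1/2}$.

## 3 Bounded outcome, finitely many candidate propensity scores, marginal variable importance.

Suppose $|Y|\le1$. Let $\mathcal G$ be a finite set of functions of $w$ with values in $[\delta,1-\delta]$, and put
$$\Lambda=1+\log|\mathcal G|,\qquad\zeta=\min_{g\in\mathcal G}\|g-\pi\|_P .$$
Selecting $g$ from the data and using (1) costs $e_0\sqrt{\Lambda/n}$. We need to reduce this cost to $\Lambda/n$. Gu et al. (2026) obtain a reduction of this kind for a class of outcome regressions by balancing. We obtain ours by combining an online one-step estimator (van der Laan and Lendle (2014)) with defensive forecasting (Vovk et al. (2005)).

Run the following procedure once for each $a\in\{0,1\}$. Let $T_i=I(A_i=a)$ and $\pi_a(w)=P(A=a\mid W=w)$. The procedure forecasts
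$$z^*(w)=(\theta(a,w),1/\pi_a(w))\in\mathcal Z=[-1,1]\times[1,1/\delta].$$
The candidate for the first coordinate is $\hat\theta(a,\cdot)$. The candidates for the second are $1/g$ if $a=1$, and $1/(1-g)$ if $a=0$, for $g\in\mathcal G$.

A candidate $u$ for coordinate $s$ defines $d=u(w)-z^{(s)}$ and three *bets* $\varphi(z,w)\in\mathbb R^2$. The first has $d$ in position $s$. The other two have $\pm d$ in the other position. The remaining entry is zero in each case. The bets start with equal capitals $S_0(\varphi)$ summing to one.

On seeing $W_i$, set $U_i(z)=\sum_\varphi S_{i-1}(\varphi)\varphi(z,W_i)$. Let $z_i$ be the lexicographically smallest fixed point of $z\mapsto\operatorname{Proj}_{\mathcal Z}\{z+U_i(z)\}$, which exists by Brouwer's theorem. On seeing $(A_i,Y_i)$, set
$$r_i=\big(T_i(Y_i-z_i^{(1)}),\,1-T_iz_i^{(2)}\big),\qquad S_i(\varphi)=S_{i-1}(\varphi)\Big\{1+\frac{\delta^3}8\langle\varphi(z_i,W_i),r_i\rangle\Big\},$$
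$$D_i(a)=z_i^{(1)}+T_iz_i^{(2)}(Y_i-z_i^{(1)}).$$
The estimator $\psi_n$ is the average of $D_i=D_i(1)-D_i(0)$.

**Theorem 1** *Assume positivity and $|Y|\le1$. For $t\ge1$, with probability at least $1-Ce^{-t}$,*
$$|\psi_n-\psi_j|\le C\{\sqrt{t/n}+e_0\zeta+\Lambda/n\}.$$

**Proof.** Fix $a$. Write $z_i^*=z^*(W_i)$, and let $E_i$ denote expectation given $O_1,\dots,O_{i-1},W_i$. Then $E_ir_i=\pi_a(W_i)(z_i^*-z_i)$. The fixed point property gives $\langle U_i(z_i),z_i^*-z_i\rangle\le0$. So the total capital is a nonnegative supermartingale, and it ends below $e^t$ with probability at least $1-e^{-t}$.

For a given bet, let $x_i=\delta^3\langle\varphi_i,r_i\rangle/8$, where $\varphi_i=\varphi(z_i,W_i)$. Then $|x_i|\le\delta^2|\varphi_i|/8\le1/2$. Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, the partial products of
$$(1+x_i)^{-1}\exp\{E_ix_i-\delta^4|\varphi_i|^2/32\}$$
also form a supermartingale. Apply Markov's inequality and the bound on the capital. With $\ell=\Lambda+t$, we obtain, outside an event of probability $2e^{-t}$,
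$$\sum_i\pi_a(W_i)\langle\varphi_i,z_i^*-z_i\rangle\le\frac\delta4\sum_i|\varphi_i|^2+C\ell.\tag{2}$$

Use (2) for the six bets belonging to $u_1=\hat\theta(a,\cdot)$ and to the candidate $u_2$ that comes from a minimizer in the definition of $\zeta$. Let $d_{is}=u_s(W_i)-z_i^{(s)}$ and $\Delta_s^2=\sum_i\{u_s(W_i)-z_i^{*(s)}\}^2$. We have
$$d_{is}(z_i^{*(s)}-z_i^{(s)})\ge\tfrac12d_{is}^2-\tfrac12\{u_s(W_i)-z_i^{*(s)}\}^2 .$$
The first bet of each candidate therefore gives
$$\sum_id_{is}^2+\sum_i(z_i^{*(s)}-z_i^{(s)})^2\lesssim\Delta_s^2+\ell,\qquad s=1,2.\tag{3}$$

A direct calculation shows that $E_iD_i(a)=\theta(a,W_i)+b_i(a)$, where
$$b_i(a)=-\pi_a(W_i)(z_i^{*(1)}-z_i^{(1)})(z_i^{*(2)}-z_i^{(2)}).$$
Take the index $s$ with the smaller $\Delta_s$, and split its factor as $d_{is}+\{z_i^{*(s)}-u_s(W_i)\}$. By (3) and the two signed bets, the first part contributes at most $C(\Delta_s^2+\ell)$ to $|\sum_ib_i(a)|$. By (3) and Cauchy–Schwarz, the second contributes at most $C\Delta_s(\Delta_{3-s}^2+\ell)^{1/2}$. Since $\Delta_s^2\le\Delta_1\Delta_2$ and both factors are bounded,
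$$\Big|\sum_ib_i(a)\Big|+\sum_ib_i(a)^2\lesssim\Delta_1\Delta_2+\ell.\tag{4}$$

Bernstein's inequality gives $\Delta_1^2\lesssim ne_0^2+t$ and $\Delta_2^2\lesssim n\zeta^2+t$, outside an event of probability $2e^{-t}$. With $b_i=b_i(1)-b_i(0)$, the variables $M_i=D_i-\psi_j-b_i$ are bounded martingale differences. Azuma's inequality proves the claim for $t\le n$. For $t>n$ it follows from boundedness. $\square$

### 3.1 Asymptotic properties, inference and testing.

For inference, split the sample into $\lceil\log n\rceil$ blocks of equal size $n'$, discarding the remainder, and restart the procedure in each block. Let $\tilde\psi_n$ and $\sigma_n^2$ be the sample mean and variance of all the resulting $D_i$.

**Result 1** *Consider any sequence of laws as in Theorem 1 with $\operatorname{Var}(Y\mid X)$ bounded away from zero. If $e_0\zeta+\Lambda\log n/n=o(n^{-1/2})$, then $\sqrt n(\tilde\psi_n-\psi_j)/\sigma_n$ converges in distribution to $N(0,1)$. If also $e_0+\zeta\to0$, then $\tilde\psi_n$ is asymptotically linear with the nonparametric efficient influence curve $D(O\mid\theta,\pi)-\psi_j$.*

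**Proof.** Integrating the tail bound (4) gives $E|\sum b_i|+E\sum b_i^2\lesssim n'e_0\zeta+\Lambda$ within a block. So the $b_i$ are negligible in both $\sqrt n\,\tilde\psi_n$ and $\sigma_n^2$.

The block sums of the $M_i$ are independent and identically distributed. Their variance is $n'v_n$ with $v_n$ bounded away from zero, because the coefficient of $Y_i$ in $D_i$ is at least one in absolute value. Their fourth moment is $O(n'^2)$. Lyapunov's theorem therefore applies. The block averages of $M_i^2$ are independent and bounded, with mean $v_n$, so $\sigma_n^2-v_n\to0$ in probability.

Finally, the variables $D_i-D(O_i\mid\theta,\pi)-b_i$ are martingale differences. By (3), their average second moment is at most $C(e_0^2+\zeta^2+\Lambda/n')$, which gives the last claim. $\square$

Under these conditions, $\tilde\psi_n\pm1.96\,\sigma_n/\sqrt n$ is an asymptotic 0.95-confidence interval, and the corresponding test of $\psi_j=0$ is asymptotically valid. It remains to build a small set $\mathcal G$ with small $\zeta$ from the other variables.

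## 4 Binary inputs, misspecified working models, arbitrary regression.

Let all inputs be binary. For each $k$, let $\mathcal G_k$ be a working model for $\Pi_k(1\mid\cdot)$ that can be covered by $(2/u)^{d_k}$ sup-norm balls of radius $u$, for every $u\in(0,1]$. Put $d=\sum_kd_k$.

Let $\mathcal M(m)$ consist of all laws such that $|Y|\le1$, $p>0$, every $\Pi_k$ lies in $[\delta,1-\delta]$, and $\Pi_k(1\mid\cdot)\in\mathcal G_k$ for all but at most $m$ indices. These indices are unknown and may include $j$.

**Theorem 2** *Let $1\le m\le J$ and $r_n=\{2^m\log n+(d+m)\log(nJ)\}/n$.*

*(a) There are estimators such that, for all $P\in\mathcal M(m)$ and $t\ge1$, with probability at least $1-Ce^{-t}$,*
$$\max_{j\le J}|\psi_{jn}-\psi_j|\le C\Big\{\sqrt{(t+\log J)/n}+r_n\Big\}.$$
*If $r_n\log n=o(n^{-1/2})$ and $\operatorname{Var}(Y\mid X)$ is bounded away from zero, the normal limit of Result 1 holds for each $j$.*

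*(b) Suppose $\delta\le1/129$ and each $\mathcal G_k$ contains the constant $1/2$. Then*
$$R_n(\mathcal M(m))\ge c\Big\{n^{-1/2}+\min(1,2^m/n)\,e^{-C\sqrt{\log n}}\Big\}.$$
*Moreover, the risk stays bounded away from zero if $\liminf m/\log_2n>1$.*

Suppose for example that $(d+1)\log J\le n^{1/3}$ and the conditions of (b) hold. Then root-$n$ estimation is possible when $m/\log_2n$ has a limit below $1/2$, and impossible when the limit is above $1/2$. The corresponding threshold for consistency is $1$.

**Proof of (a).** Label each $P\in\mathcal M(m)$ by three items:

- its set $B$ of misspecified indices;
- for each $k\notin B$, a ball containing $\Pi_k(1\mid\cdot)$ from a fixed cover of radius $1/(nJ)$;
- the values of $\pi$, rounded to multiples of $1/n$, at the at most $2^m$ points $w$ that vanish outside $B$.

There are at most $(J+1)^m(2nJ)^d(n+1)^{2^m}$ labels.

Suppose $P$ and $P'$ have the same label, and let $f=\log(p/p')$. Flipping a coordinate $k\notin B$ changes $f$ by at most $C/(nJ)$. Also,
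$$\operatorname{logit}\pi(w)-\operatorname{logit}\pi'(w)=f(1,w)-f(0,w).$$
Setting the coordinates of $w$ outside $B$ to zero changes the right side by at most $C/n$. At the resulting point it is at most $C/n$ in absolute value, by the third item. So $\|\pi-\pi'\|_\infty\lesssim1/n$.

Choose one $\pi$ for each label to form $\mathcal G$. Then $\zeta\lesssim1/n$ and $\Lambda\lesssim nr_n$. Apply Theorem 1 with $\hat\theta=0$ and a union bound over $j$, and apply Result 1. $\square$

**Proof of (b).** We match moments, as Zeng et al. (2024) do for a discrete confounder. Here the construction must also respect positivity in every coordinate. By (L2) we may assume $2^m\ge\sqrt n$.

Let all inputs other than $A$ and $r=m-1$ further inputs be independent fair coins, independent of everything else. We omit them from the notation. Fix an integer $L$ with $6\le L\le6+\sqrt{\log n}$. On $\{0,1\}^r$ define
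$$q(w)=\rho^{(|w|-r/2)_+}/Z,$$
where $|w|$ is the number of ones. As $\rho$ increases from $1$ to $64$, the normalizer $Z$ increases continuously from $2^r$ to at least $8^r\ge n^{3/2}/8$. We can therefore choose $\rho\le64$ such that
$$Z=\max\{2^r,(2n)^{1+2/(L-1)}\}.$$
The set $S=\{w:|w|\le r/2\}$ has at least $2^{r-1}$ points, each of mass $1/Z$. Put $\mu=|S|/Z$.

Given numbers $v_w\in[0,1]$, with $v_w=0$ outside $S$, draw $W\sim q$. Set $(A,Y)$ equal to $(0,0)$, $(1,1)$ or $(1,0)$ with probabilities $1/3$, $1/3$ and $v_W/3$. Otherwise discard the draw. Under the law of a retained draw, flipping one input changes $p$ by a factor of at most $128$. So this law belongs to $\mathcal M(m)$, and
$$\psi_j=\frac{1+\sum_wq(w)/(1+v_w)}{2+\sum_wq(w)v_w}.$$

Take the $v_w$, $w\in S$, independent. Let $Lv_w$ be Binomial$(L,1/2)$, conditioned to be even under one prior and odd under the other. The two laws have equal moments up to order $L-1$. Their expectations of $1/(1+v)$ differ by
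$$2^{1-L}\sum_{i=0}^L\frac{(-1)^i\binom Li}{1+i/L}=2^{1-L}\binom{2L}L^{-1}\ge8^{-L}.$$
Both sums in $\psi_j$ have standard deviation at most $\mu|S|^{-1/2}=o(\mu8^{-L})$. Hence $\psi_j$ concentrates on two intervals that are $c\mu8^{-L}$ apart.

Now make $2n$ draws. With probability tending to one, at least $n$ are retained. The probability that some point of $S$ is drawn $L$ or more times is at most
$$|S|(2n/Z)^L\le2n(2n/Z)^{L-1}\le1/(2n).$$
Outside that event, the likelihood has degree at most $L-1$ in each $v_w$, so the two mixtures agree. By (L1),
$$R_n(\mathcal M(m))\ge c\,8^{-L}\min\{1,\,2^mn^{-1-2/(L-1)}\}.$$
Taking $L=6+\lfloor\sqrt{\log n}\rfloor$ proves the first claim. Taking $L$ to be a large constant proves the second. $\square$

## 5 Discrete inputs, approximately correct fits, arbitrary dependence.

We now allow every fit to have some error. In this section the inputs other than $A$ may have any finite number of levels, and the constants do not depend on these numbers.

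### 5.1 The matrix defined by the fits.

Define matrices indexed by $\mathcal X$:
$$K_k(x,y)=I(x_{-k}=y_{-k})\,\hat\Pi_k(y_k\mid x_{-k}),\qquad P_k(x,y)=\sqrt{K_k(x,y)K_k(y,x)},\qquad H_k=I-P_k.$$
The matrix $K_k$ redraws $X_k$ from its fit, as in the dependency networks of Heckerman et al. (2000). For each fixed $x_{-k}$, the matrix $P_k$ acts as the orthogonal projection onto the unit vector $\sqrt{\hat\Pi_k(\cdot\mid x_{-k})}$.

For weights $\omega_k\ge0$ with $\omega_j=0$, let $H_\omega=\sum_k\omega_kH_k$. Denote its eigenvalues by $0\le\lambda_1\le\lambda_2\le\cdots$, with $\lambda_N=\infty$ for $N>|\mathcal X|$.

Suppose the fits are compatible with $Q$, whose mass function is $q$. Let $X\sim Q$, and let $X^k$ be $X$ with coordinate $k$ redrawn from its fit. Then
$$\langle f\sqrt q,H_kf\sqrt q\rangle=\tfrac12E_Q\{f(X)-f(X^k)\}^2.\tag{5}$$
In this case the $\lambda_N$ are the relaxation rates of the Gibbs sampler that updates $X_k$ at rate $\omega_k$. This correspondence is classical; see, for example, Bravyi and Terhal (2009). The next result holds without compatibility.

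**Result 2** *Let $V$ be spanned by the first $N$ eigenvectors of $H_\omega$. There is a set $\mathcal G(V)$ of at most $(3n)^N$ functions with values in $[\delta,1-\delta]$ such that, for every $P$ satisfying positivity,*
$$\min_{g\in\mathcal G(V)}\|g-\pi\|_P\le\Big(\frac{\sum_k\omega_ke_k^2}{\lambda_{N+1}}\Big)^{1/2}+\frac1n,$$
*provided $\lambda_{N+1}>0$.*

**Proof.** The definitions give the identity
$$\langle\sqrt p,H_k\sqrt p\rangle=e_k^2.\tag{6}$$
Hence the squared distance from $\sqrt p$ to $V$ is at most $\sum_k\omega_ke_k^2/\lambda_{N+1}$.

For each $\phi$ in a $1/n$-net of the unit ball of $V$, let
$$g_\phi(w)=\frac{\phi(1,w)^2}{\phi(0,w)^2+\phi(1,w)^2},$$
truncated to $[\delta,1-\delta]$, with $0/0=1/2$. If $\vartheta$ is the angle between the planar vectors $\phi(\cdot,w)$ and $\sqrt{p(\cdot,w)}$, then $|g_\phi(w)-\pi(w)|\le|\sin\vartheta|$. Moreover, $P(W=w)\sin^2\vartheta$ is at most the squared distance between these vectors. (If $\phi(\cdot,w)=0$, take $\sin\vartheta=1$.) Summing over $w$ gives $\|g_\phi-\pi\|_P\le|\phi-\sqrt p|$. $\square$

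### 5.2 Minimax risk.

Fix $\epsilon_0\in[n^{-1/2},1]$ and $\epsilon_j\in[0,1]$. Let $\mathcal M_\omega$ consist of all laws satisfying positivity and
$$\operatorname{Var}(Y\mid X)\le1,\qquad e_0\le\epsilon_0,\qquad e_j\le\epsilon_j,\qquad\sum_{k\ne j}\omega_ke_k^2\le1 .$$
A fit with weight zero may be arbitrarily wrong.

**Theorem 3** *(a) For any fits and any $N\ge1$,*
$$R_n(\mathcal M_\omega)\le C\Big[n^{-1/2}+\epsilon_0\min\Big\{\epsilon_j,\ \lambda_{N+1}^{-1/2}+\sqrt{N\log n/n}\Big\}\Big].$$

*(b) Suppose $|\hat\theta|\le1/2$ and the fits are compatible with a $Q$ satisfying $2\delta\le Q(A=1\mid W)\le1-2\delta$. Then*
$$R_n(\mathcal M_\omega)\ge c\Big[n^{-1/2}+\epsilon_0\min\Big\{\epsilon_j,\ \lambda_{\lceil Cn^2\rceil}^{-1/2}\Big\}\Big].$$

**Proof of (a).** Use half the sample to select $g\in\mathcal G(V)$ by least squares for $A$. The oracle inequality for bounded least squares over a finite set gives $E\|g-\pi\|_P^2\le2\zeta^2+C\Lambda/n$ (Györfi et al. (2002), Theorem 7.1). Average $D(O\mid\hat\theta,g)$ over the other half. Its conditional variance is at most $C/n$, and its bias is bounded by (1) and Result 2. Using the truncated fit $\hat\Pi_j(1\mid\cdot)$ in place of $g$ gives the other term in the minimum. $\square$

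For (b), we combine many slowly varying functions at random to create a confounder that the sample cannot detect. For a map $F$ from the values of $W$ into a Euclidean space, write $\bar F=F/|F|$, with $0/0=0$. Let $G$ be a standard normal vector in that space, and let $W^k$ be the $W$-part of $X^k$. Define
$$T_k(G)=E_Q\Big[|F(W)-F(W^k)|^2+\big(|F(W)|\wedge|F(W^k)|\big)^2\langle G,\bar F(W)-\bar F(W^k)\rangle^2\Big],$$
where $G$ is held fixed in the expectation. For any two vectors,
$$|F-F'|^2=(|F|-|F'|)^2+|F||F'||\bar F-\bar F'|^2.\tag{7}$$
Consequently $ET_k(G)\le2E_Q|F(W)-F(W^k)|^2$.

**Result 3** *Under the conditions of Theorem 3(b), there is a constant $C_0$ with the following property. Let $\eta\le1$ satisfy $\epsilon_0\eta\ge n^{-1/2}$, and let $N\ge C_0n^2$. Suppose that, for independent $W,W'$ drawn from $Q$,*
$$E|F(W)|^2=\eta^2,\qquad E\langle F(W),F(W')\rangle^2\le\eta^4/N.$$
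*Suppose also that, with probability at least $0.9$ over $G$, the model $\mathcal M$ contains every law satisfying positivity, $Y=\theta(X)$, and*
$$|\theta-\hat\theta|\le\frac{\epsilon_0|F|}{2\eta},\qquad e_0\le\epsilon_0,\qquad e_j\le C_0\eta,\qquad e_k^2\le C_0T_k(G)\quad(k\ne j).$$
*Then $R_n(\mathcal M)\ge c\epsilon_0\eta$.*

**Proof.** *The priors.* Put
$$f_0=(|F|-\eta/2)_+,\qquad s=\sqrt{1+f_0^2},\qquad\gamma=f_0/s,\qquad p_0(a,w)=\frac{q(a,w)s(w)^2}{E_Qs^2}.$$
Write $E_0$ for expectation under $p_0$. Since $\eta/2\le\|f_0\|_Q\le\eta$, we have $\eta^2/8\le E_0\gamma^2\le\eta^2$.

Call $w$ *active* if $\gamma(w)>0$. For active $w$, let $\xi(w)=2\Phi(\langle G,\bar F(w)\rangle)-1$, where $\Phi$ is the normal distribution function. This variable is uniform on $[-1,1]$. Let $\tilde\xi(w)$ be the increasing function of $\xi(w)$ that has density $\{1+\gamma(w)x/2\}/2$ on $[-1,1]$. Set both variables to zero at inactive points. With $M=\epsilon_0/(2\eta)$ and $Y=\theta(X)$, the priors are
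$$\text{prior 0:}\quad p=p_0,\qquad\theta=\hat\theta+aM\gamma\tilde\xi;$$
$$\text{prior 1:}\quad p\propto p_0\,(1+a\gamma\xi/2),\qquad\theta=\hat\theta+aM\gamma\xi .$$

*Membership in the model.* The odds of $A$ given $W$ differ from those under $Q$ by a factor in $[1/2,3/2]$, so positivity holds. Also $p\le3p_0$ and $\gamma\le|F|$. These facts give the stated bounds on $|\theta-\hat\theta|$, $e_0$ and $e_j$.

Under prior 1, $\sqrt{p/q}$ equals $\sqrt{s^2+asb/2}$ times a constant that is at most $\sqrt2$, where $b=f_0\xi$. This expression is a Lipschitz function of $(s,b)$ on the convex cone $|b|\le s$. Comparing two points, with the second denoted by a prime,
$$|s-s'|\le|F-F'|,\qquad|b-b'|\le|F-F'|+(|F|\wedge|F'|)\,|\langle G,\bar F-\bar F'\rangle|.$$
Now (5) and (6) give $e_k^2\lesssim T_k(G)$. The same argument with $b=0$ covers prior 0.

*Separation.* Let $r(w,w')=\langle\bar F(w),\bar F(w')\rangle$ if both points are active, and let $r(w,w')=0$ otherwise. At active points $s^2\le5|F|^2/\eta^2$. Hence, for independent draws from $p_0$,
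$$E_0\,r(W,W')^2\le25/N.\tag{8}$$

Let $\hat\tau=\hat\theta(1,\cdot)-\hat\theta(0,\cdot)$ and $\bar\tau=E_0\hat\tau$. Under priors 0 and 1, respectively, $\psi_j-\bar\tau$ equals
$$ME_0[\gamma\tilde\xi]\qquad\text{and}\qquad\frac{E_0[A\gamma\xi(\hat\tau-\bar\tau)/2+M\gamma\xi+MA\gamma^2\xi^2/2]}{1+E_0[A\gamma\xi]/2}.$$
Over $G$, the first expression has mean $ME_0[\gamma^2]/6$. The numerator of the second has mean $ME_0[A\gamma^2]/6$, and its denominator has mean one. The first two means differ by at least $\delta\epsilon_0\eta/48$.

Apart from factors $M$, every random term has the form $E_0[\gamma(W)u(X,\langle G,\bar F(W)\rangle)]$ with $|u|\le4$. Functions of two jointly normal variables with correlation $r$ have correlation at most $|r|$ in absolute value (Gebelein (1941)). By Cauchy–Schwarz and (8), each term therefore has variance at most $C\eta^2N^{-1/2}$.

It follows that, with probability $0.9$, $\psi_j-\bar\tau$ is within $C(\eta+\epsilon_0)N^{-1/4}$ of the corresponding mean. Since $\epsilon_0\eta\ge n^{-1/2}$, this is a small fraction of the gap when $C_0$ is large.

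*Indistinguishability.* Draw $8n$ inputs from $p_0$. Retain each with probability $1/2$ under prior 0, and with probability $(1+A\gamma\xi/2)/2$ under prior 1. Record $Y$ for the retained draws. Except with probability $e^{-n/4}$, at least $n$ draws are retained, and the first $n$ form the required sample.

Condition on the $8n$ inputs. Suppose the variables $\langle G,\bar F(W_i)\rangle$ at active draws were independent. Then the two experiments would have the same law: each draw is retained with probability $1/2$, and given retention and $A=1$, the variable $\xi$ under prior 1 has the law of $\tilde\xi$.

In fact these normal variables have a correlation matrix $R$, and (8) gives $E\|R-I\|_F^2\le1600n^2/N$. The total variation distance between $N(0,R)$ and $N(0,I)$ is at most $2\|R-I\|_F$. This is trivial if the norm exceeds $1/2$, and otherwise follows from Pinsker's inequality. The two mixtures are thus within $0.2$ for large $C_0$, and (L1) applies. $\square$

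**Proof of Theorem 3(b).** The term $n^{-1/2}$ follows from (L2). Let $N_1=\lceil C_0n^2/(2\delta)^2\rceil$ and $\lambda=\lambda_{2N_1}$. We may assume $\lambda<\infty$.

Since $\omega_j=0$, the matrix $H_\omega$ is block diagonal in the value of $A$. One block, say $A=a$, has orthonormal eigenvectors $\phi_1,\dots,\phi_{N_1}$ with eigenvalues at most $\lambda$. Set
$$F_0(w)=\big(\phi_i(a,w)/\sqrt{N_1q(a,w)}\big)_{i\le N_1}.$$
Because $2\delta Q(W=w)\le q(a,w)\le Q(W=w)$,
$$E|F_0(W)|^2\ge1,\qquad E\langle F_0(W),F_0(W')\rangle^2\le\frac1{(2\delta)^2N_1}.$$
The probability that $(A,W,W^k)=(a',w,w')$, for $w_{-k}=w'_{-k}$, is $q(a',w)q(a',w')/q(a',w_{-k})$. It changes by a factor of at most $(2\delta)^{-3}$ between the two values of $a'$. So (5) gives
$$\sum_k\omega_kE_Q|F_0(W)-F_0(W^k)|^2\lesssim\lambda .$$

Take $F=\eta F_0/\|F_0\|_Q$ with $\eta=c\min(\epsilon_j,\lambda^{-1/2})$. For small $c$, Markov's inequality gives $C_0\sum_k\omega_kT_k(G)\le1$ with probability at least $0.9$. If $\epsilon_0\eta\ge n^{-1/2}$, Result 3 applies. Otherwise (L2) already proves the claim. $\square$

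## 6 Binary inputs, weakly dependent fits, explicit minimax risk.

Let all inputs be binary. Let $c_{kl}$ be the largest change in $\hat\Pi_k(1\mid\cdot)$ caused by flipping $x_l$, with $c_{kk}=0$. Fix $\alpha\in(0,1)$. We call the fits *weakly dependent on* an index set $\mathcal I$ if all row sums and all column sums of $(c_{kl})_{k,l\in\mathcal I}$ are at most $\alpha$. This is a two-sided Dobrushin condition. It is imposed on the fits and not on $P$, and it allows interactions of any order.

Recall that $h(x)=x\log(e/x)$ on $[0,1]$ and $h(x)=1$ for $x>1$. For an error vector $\epsilon$, define
$$\eta_j(\epsilon;L)=\inf\Big\{\eta>0:\sum_{1\le k\le J,\;k\ne j}h(\epsilon_k^2/\eta^2)\le L\Big\}.$$
Sums of this form bound Fourier entropy under the uniform distribution (Keller et al. (2012)).

**Theorem 4** *Let $J\le n^\kappa$ for a fixed $\kappa$, and let the fits be weakly dependent on $\{1,\dots,J\}\setminus\{j\}$.*

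*(a) There is an estimator, which does not use the errors of the fits, with the following property. For every $P$ satisfying positivity and $|Y|\le1$, and every $t\ge1$, with probability at least $1-Ce^{-t}$,*
$$|\psi_n-\psi_j|\le C\Big[\sqrt{t/n}+e_0\min\{e_j,\ \eta_j((e_k);c\log n)\}\Big].$$
*If the second term is $o(n^{-1/2})$ and $\operatorname{Var}(Y\mid X)$ is bounded away from zero, the normal limit of Result 1 holds.*

*(b) Suppose in addition that $|\hat\theta|\le1/2$, and that the propensity fits are compatible and lie in $[2\delta,1-2\delta]$. Let $\epsilon_0\in[n^{-1/2},1]$ and $\epsilon_1,\dots,\epsilon_J\in[0,1]$. Let $\mathcal M_\epsilon$ consist of the laws in (a) with $e_k\le\epsilon_k$ for $k=0,\dots,J$. Then*
$$R_n(\mathcal M_\epsilon)\ge c\Big[n^{-1/2}+\epsilon_0\min\{\epsilon_j,\ \eta_j(\epsilon;C\log n)\}\Big].$$

As an example, suppose the conditions of (b) hold and $J\ge\log^2n$. Let all $\epsilon_k$ with $k\ne0,j$ equal $\bar\epsilon$, apart from at most a small multiple of $\log n$ arbitrary values. Solving $Jh(x)\asymp\log n$ shows that the two bounds agree:
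$$R_n(\mathcal M_\epsilon)\asymp n^{-1/2}+\epsilon_0\min\Big\{\epsilon_j,\ \bar\epsilon\sqrt{\frac{J\log J}{\log n}}\Big\}.$$

### 6.1 Counting the small eigenvalues.

When the fits describe independent inputs, the eigenvalues of $H_\omega$ are the subset sums of the weights. The number of them not exceeding $\lambda$ is then at most $\exp(\lambda+\sum_ke^{-\omega_k})$. The next theorem extends this bound to dependent and incompatible fits. It plays a role similar to the comparison of strongly log-concave and Gaussian spectra in Milman (2018). The proof uses a bounding chain, as in Huber (2004).

**Theorem 5** *Suppose the inputs are binary and the fits are weakly dependent on $\mathcal I=\{k:\omega_k>0\}$. There are $c_1,C_1>0$, depending only on $\alpha$, such that for all $\lambda\ge0$,*
$$\log\#\{N:\lambda_N\le\lambda\}\le C_1\Big(1+\lambda+\sum_{k=1}^Je^{-c_1\omega_k}\Big).$$

**Proof.** The matrix is block diagonal in the coordinates outside $\mathcal I$. There are $2^{J-|\mathcal I|}$ blocks, and each such coordinate contributes $1$ to the displayed sum. It therefore suffices to treat one block. All indices below belong to $\mathcal I$.

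*Comparison with a Markov chain.* Let coordinate $k$ ring at the times of a Poisson process of rate $\omega_k$ on $[0,1]$, independently over $k$. Let $k_1,\dots,k_T$ be the order of the rings. Then $e^{-H_\omega}=E[P_{k_1}\cdots P_{k_T}]$. Put $K=E[K_{k_1}\cdots K_{k_T}]$. The law of the order is invariant under reversal. Cauchy–Schwarz over orders and intermediate states therefore gives
$$0\le e^{-H_\omega}(x,y)\le\sqrt{K(x,y)K(y,x)}.\tag{9}$$

At each ring, draw one uniform variable. For every starting state, set $x_k=1$ exactly when this variable is at most $\hat\Pi_k(1\mid x_{-k})$. This defines a random map $\Gamma$ with $K(x,y)=\Pr(\Gamma x=y)$.

Let $U_s$ be the set of coordinates that are not constant on the image at time $s$. The image of $\Gamma$ has at most $2^{|U_1|}$ points. Just after a ring of $k$, the conditional probability that $k$ belongs to this set is at most $\sum_{l\in U_{s-}}c_{kl}$. The membership of the other coordinates does not change.

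*An exponential moment.* Let $\beta=\alpha^{-1/4}$. Choose $t_0>0$ such that $e^v-1\le\beta v$ and $1-e^{-v}\ge v/\beta$ on $[0,t_0]$, and set $t=t_0(1-\alpha\beta^2)$. Let $v(s)$ solve
$$v_l'=-\omega_lv_l/\beta+\beta\sum_k\omega_kv_kc_{kl},\qquad v_l(0)=t.$$
Iterating the integral form of this equation gives
$$v_l(s)=t\sum_{r\ge0}\ \sum_{l_0,\dots,l_r=l}\ \prod_{i=1}^r(\beta^2c_{l_{i-1}l_i})\ \Pr\Big(\sum_{i<r}\tau_i\le s<\sum_{i\le r}\tau_i\Big),\tag{10}$$
where the $\tau_i$ are independent exponential variables with rates $\omega_{l_i}/\beta$. The bound on column sums implies $0\le v_l(s)\le t_0$.

Consider the process $\exp\{\sum_{l\in U_s}v_l(1-s)\}$. At a ring of $k$, its expected relative change is at most
$$-(v_k/\beta)I(k\in U_{s-})+\beta v_k\sum_{l\in U_{s-}}c_{kl}.$$
Multiplying by $\omega_k$ and summing gives $\sum_{l\in U_{s-}}v_l'(1-s)$, which is cancelled by the time derivative. So the process is a supermartingale, and
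$$Ee^{t|U_1|}\le\exp\Big\{\sum_lv_l(1)\Big\}.$$

Assign each path in (10) to an index $k$ on it with the smallest weight. Let $c_1=(1-1/\beta)/\beta$. Every $\tau_i$ on that path satisfies $Ee^{c_1\omega_k\tau_i}\le\beta$, so
$$\Pr\Big(\sum_{i\le r}\tau_i>1\Big)\le\beta^{r+1}e^{-c_1\omega_k}.$$
Split the path at its first visit to $k$. Use column sums for the part before the visit and row sums for the part after it. This gives
$$\sum_lv_l(1)\le\frac{t\beta}{(1-\alpha\beta^3)^2}\sum_ke^{-c_1\omega_k}=:\Sigma .$$
Hence $\Pr(|U_1|>u)\le e^{-2\lambda}/4$ for $u=(\Sigma+2\lambda+\log4)/t$.

*The count.* Write $K=K'+K''$, where $K'$ comes from the event $|U_1|\le u$ and $K''$ from its complement. By (9), we can write $e^{-H_\omega}=B'+B''$ with
$$0\le B'(x,y)\le\sqrt{K'(x,y)K(y,x)},\qquad0\le B''(x,y)\le\sqrt{K''(x,y)K(y,x)}.$$
The row sums of $K''$ are at most $e^{-2\lambda}/4$, and those of $K$ equal one. Cauchy–Schwarz gives $\|B''\|_{\rm op}\le e^{-\lambda}/2$. Also,
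$$\|B'\|_F^2\le E\Big[I(|U_1|\le u)\sum_xK(\Gamma x,x)\Big]\le2^u,$$
because the inner sum is at most the number of points in the image of $\Gamma$.

Every unit eigenvector $\phi$ of $H_\omega$ with eigenvalue at most $\lambda$ satisfies $|B'\phi|\ge e^{-\lambda}/2$. An orthonormal set of such eigenvectors therefore has at most $4e^{2\lambda}2^u$ members. $\square$

### 6.2 Data adaptive estimation.

**Proof of Theorem 4(a).** Let $L=c\log n$ and $\bar\omega=\lceil c_1^{-1}\log(nJ)\rceil$. Consider all weight vectors with $\omega_j=0$ whose other entries are integers between $0$ and $\bar\omega$, at most $n^{1/4}$ of them different from $\bar\omega$. For each one, let $V_\omega$ be the span of the eigenvectors with eigenvalue at most $L$.

Let $\mathcal G$ contain the truncated fit $\hat\Pi_j(1\mid\cdot)$, together with the sets $\mathcal G(V_\omega)$ for which $\dim V_\omega\le n^{1/4}$. Then $\Lambda\lesssim n^{1/4}\log n$ and $\zeta\le e_j$.

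Fix $\eta>\eta_j((e_k);L)$ and put $x_k=\min(1,e_k^2/\eta^2)$ for $k\ne j$. Then $\sum x_k\le\sum h(x_k)\le L$. Define
$$\omega_k=\lfloor c_1^{-1}\log(1/x_k)\rfloor\quad\text{if }x_k\ge n^{-1/5},\qquad\omega_k=\bar\omega\quad\text{otherwise}.$$
At most $Ln^{1/5}$ indices are of the first kind, so this vector is among those considered.

Since $\sum_ke^{-c_1\omega_k}\le2+e^{c_1}L$, Theorem 5 gives $\dim V_\omega\le n^{1/4}$ when $c$ is small. Since $J\le n^\kappa$, we have $\omega_k\lesssim\log(1/x_k)$ for every $k\ne j$. In particular $\omega_k=0$ when $x_k=1$. It follows that $\sum_k\omega_ke_k^2\lesssim\eta^2L$, and Result 2 gives $\zeta\lesssim\eta+1/n$. Let $\eta$ decrease to $\eta_j((e_k);L)$, and apply Theorem 1 and Result 1. $\square$

### 6.3 The matching lower bound.

**Proof of Theorem 4(b).** Let $L=C\log n$, with $C$ to be chosen large. By (L2), it suffices to prove $R_n\ge c\epsilon_0\eta'$ for every $0<\eta'<\min\{\epsilon_j,\eta_j(\epsilon;L)\}$. Put $x_k=\min(1,\epsilon_k^2/\eta'^2)$ for $k\ne j$. Then $\sum h(x_k)>L$.

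Order the $x_k$ decreasingly. Form consecutive blocks, closing a block as soon as its sum reaches a constant $s_0\ge1$ to be fixed below. Leave the incomplete remainder unused. For block $b$, let $s_b\in[s_0,s_0+1]$ be its sum and $\bar x_b$ its largest entry.

Every block except the last contributes at most $(s_0+1)\log(e/\bar x_{b+1})$ to $\sum h(x_k)$. Since $h(x)\le(x+1/J)\log(eJ)$, the last block and the remainder together contribute at most $(2s_0+2)\log(eJ)$. Hence
$$\sum_b\log(e/\bar x_b)\ge\frac L{s_0+1}-2\log(eJ).$$
Each summand is at most $\log(eJ)$. For sufficiently large $C$, we conclude that
$$\prod_{b\in\mathcal B}(\bar x_b/e)\le n^{-\kappa-3}\tag{11}$$
whenever $\mathcal B$ contains all blocks, or all but one.

Let $\mu_k=E_Q(X_k\mid A=1)\in[2\delta,1-2\delta]$, and define
$$V_b(w)=\big(\sqrt{x_k/s_b}\,(w_k-\mu_k)\big)_{k\in b},\qquad F_b=V_b/|V_b|,\qquad F=\eta\bigotimes_bF_b,$$
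where $\eta=c\eta'$. We have $|V_b|\ge2\delta$. By (7), flipping $w_k$ changes $F_b$ by at most $\sqrt{x_k}/(2\delta)$.

The law $Q(\cdot\mid A=1)$ satisfies the two-sided Dobrushin condition. By Külske (2003, Theorem 1), under this law
$$\Pr\Big(\Big|\sum_ka_k(X_k-\mu_k)\Big|\ge u\Big)\le2\exp\Big\{-\frac{(1-\alpha)^2u^2}{2\sum_ka_k^2}\Big\}$$
for all coefficients $a_k$.

Fix $w'$ and let $Z_b=\sqrt{s_0/\bar x_b}\,\langle V_b(W),V_b(w')\rangle$. Each $Z_b$ is a centered linear form whose coefficient vector has norm at most one, and the blocks are disjoint. So every unit projection of the vector $Z=(Z_b)_{b\in\mathcal B}$ obeys the displayed tail bound with $\sum a_k^2\le1$. With $\nu=|\mathcal B|$, a union bound over a $1/2$-net of the sphere gives $E|Z|^{2\nu}\le(C\nu)^\nu$. The arithmetic–geometric mean inequality then gives $E\prod_bZ_b^2\le C^\nu$. This constant does not depend on $s_0$.

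We now fix $s_0$ large enough. Since $Q(W=w)\le Q(W=w\mid A=1)/(2\delta)$, we obtain from (11), for independent $W,W'$ drawn from $Q$,
$$E\prod_{b\in\mathcal B}\langle F_b(W),F_b(W')\rangle^2\le\frac1{2\delta}\prod_{b\in\mathcal B}(\bar x_b/e)\lesssim n^{-\kappa-3}.\tag{12}$$
Taking $\mathcal B$ to be all blocks verifies the moment conditions of Result 3.

It remains to control all the errors at once. If $k$ belongs to no block, then $T_k(G)=0$. If $k\in b$, let $\Delta_k=\bar F(W)-\bar F(W^k)$ and $\Xi_k=E_Q\Delta_k\Delta_k^\top$. Then
$$T_k(G)=\eta^2(\operatorname{tr}\Xi_k+G^\top\Xi_kG),\qquad\operatorname{tr}\Xi_k\lesssim x_k .$$
Only the tensor factor for block $b$ changes in $\Delta_k$. Applying (12) to the other blocks gives $\|\Xi_k\|_F^2\lesssim x_k^2n^{-\kappa-3}$. By Chebyshev's inequality and a union bound over $J\le n^\kappa$ indices, with probability at least $0.9$,
$$T_k(G)\lesssim\eta^2x_k\le c^2\epsilon_k^2\qquad\text{for all }k\ne j.$$

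For small $c$, the error bounds in Result 3 thus imply those defining $\mathcal M_\epsilon$. Since $|F|\equiv\eta$, the laws in Result 3 also have $|Y|\le1$. Result 3 proves the claim when $\epsilon_0\eta\ge n^{-1/2}$, and (L2) proves it otherwise. $\square$

## 7 A road map for data analysis involving all input variables.

**Nuisance parameters:** Fit the regression and one propensity score for each input, or specify the $J$ propensity working models.

**Candidate propensity scores:** For each variable of interest, construct $\mathcal G$ from the whole list, using Section 4 for working models or Section 6.2 for given fits. Neither construction requires identifying the bad models. Keeping the variable's own fit in $\mathcal G$ preserves the usual bound $e_0e_j$.

**Marginal variable importance:** Compute the estimator of Section 3. Under the conditions of Result 1, report its Wald interval and p-value.

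**Multiple testing:** In the model $\mathcal M(m)$, Theorem 2(a) gives simultaneous finite sample confidence intervals, and hence control of the family-wise error rate. This covers the variables whose own propensity models are wrong.

## 8 Conclusion

Estimating each variable importance separately discards information that the same analysis has already produced. With binary inputs and a bounded outcome, the list of propensity scores can absorb a logarithmic number of arbitrary failures, even when nothing is known about the regression. For approximately correct fits, the amount of protection is governed by the small eigenvalues of $H_\omega$, and under weak dependence by an entropy sum.

The results have limits. The inputs are discrete, and the estimators use matrices and candidate sets that can be exponentially large, so we make no claim of computational efficiency. The bounds in Theorem 3 use different eigenvalue indices, and those in Theorem 4 use different multiples of $\log n$. They do not determine the risk up to a constant for every error pattern, although they do in the example after Theorem 4. Finally, the gain requires the other fits to be accurate collectively. Theorem 4(b) shows that when they are not, the double robust product cannot be improved.

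## References

S. Balakrishnan, E.H. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

J. Besag. Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society, Series B*, 36:192–236, 1974.

M. Bonvini, E.H. Kennedy, O. Dukes, and S. Balakrishnan. Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525, 2024.

S. Bravyi and B. Terhal. Complexity of stoquastic frustration-free Hamiltonians. *SIAM Journal on Computing*, 39:1462–1485, 2009.

D. Brook. On the distinction between the conditional probability and the joint probability approaches in the specification of nearest-neighbour systems. *Biometrika*, 51:481–483, 1964.

P. Caputo, G. Menz, and P. Tetali. Approximate tensorization of entropy at high temperature. *Annales de la Faculté des Sciences de Toulouse*, 24:691–716, 2015.

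H. Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Zeitschrift für Angewandte Mathematik und Mechanik*, 21:364–379, 1941.

Y. Gu. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541, 2026.

Y. Gu, Q. Yin, T. Cai, and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.

L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, New York, 2002.

P. Han and L. Wang. Estimation with missing data: beyond double robustness. *Biometrika*, 100:417–430, 2013.

D. Heckerman, D.M. Chickering, C. Meek, R. Rounthwaite, and C. Kadie. Dependency networks for inference, collaborative filtering, and data visualization. *Journal of Machine Learning Research*, 1:49–75, 2000.

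H. Hu and D. Simchi-Levi. Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997, 2026.

M. Huber. Perfect sampling using bounding chains. *Annals of Applied Probability*, 14:734–753, 2004.

J. Jin and V. Syrgkanis. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264, 2024.

N. Keller, E. Mossel, and T. Schlank. A note on the entropy/influence conjecture. *Discrete Mathematics*, 312:3364–3372, 2012.

F. Koehler, A. Heckett, and A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. In *International Conference on Learning Representations*, 2023.

F. Koehler, H. Lee, and T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117, 2024.

C. Külske. Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures. *Communications in Mathematical Physics*, 239:29–51, 2003.

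E. Milman. Spectral estimates, contractions and hypercontractivity. *Journal of Spectral Theory*, 8:669–714, 2018.

J.M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16:285–319, 1997.

J.M. Robins, A. Rotnitzky, and L.P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89:846–866, 1994.

A.B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, New York, 2009.

M.J. van der Laan. Statistical inference for variable importance. Working Paper 188, Division of Biostatistics, University of California, Berkeley, 2005.

M.J. van der Laan and S.D. Lendle. Online targeted learning. Working Paper 330, Division of Biostatistics, University of California, Berkeley, 2014.

V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *Proceedings of the Tenth International Workshop on Artificial Intelligence and Statistics*, 2005.

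Z. Zeng, S. Balakrishnan, Y. Han, and E.H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.
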